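\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\tr}{\operatorname{tr}}

\title{A Codimension Law for the Minimax Rates of Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
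We determine how many input functions are needed to train a two-layer neural operator. Since the weights are shared across space, one input probes the network along a whole subset of its $D$-dimensional feature space. For every input distribution we express the minimax risk, up to constants, through the hitting probabilities of this random set. If the set has fractal dimension $\gamma$, the minimax rate for $n$ functions and targets of smoothness $s$ is $n^{-2s/(2s+D-\gamma)}$, up to logarithms. For $\gamma>0$ this is polynomially faster than the rate $n^{-2s/(2s+D)}$ given by the effective dimension of the neural tangent kernel (NTK), which has been regarded as optimal. Early-stopped gradient descent (GD) attains the faster rate, with optimal numbers of second-stage samples and neurons, including in hard learning problems. We compute $\gamma$ for Gaussian random fields. Rougher inputs give faster rates, and the exponent is parametric exactly when the H\"older exponents of the features sum to at most the spatial dimension.
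\end{abstract}

\section{Introduction}

Operator learning replaces an expensive map between function spaces, typically the solution operator of a partial differential equation (PDE), by a surrogate fitted to examples. Each example costs a simulation or an experiment, so the number $n$ of input functions is usually the scarce resource. An example is, however, a whole function, and a neural operator applies the same weights at every point of its domain. This paper asks how much such an example is worth.

{\bf Minimax theory for operators.} For Lipschitz or finitely smooth operators no algebraic rate in $n$ is possible \citep{KLM,AMP}. Algebraic minimax rates are available for holomorphic operators \citep{HWZ} and for linear operators, where the input distribution enters through its covariance \citep{CS}. These results do not describe the effect of sharing a nonlinear map across space.

{\bf Neural operators in the kernel regime.} \citet{NM24} analyzed GD for two-layer neural operators through a vector-valued NTK; see also \citet{NM26}. Under a source condition of order $r$ and an effective dimension of order $\lambda^{-b}$ with $2r+b>1$, they bound the squared error by $n^{-2r/(2r+b)}$. This is the optimal rate of kernel regression with finite-dimensional outputs \citep{CDV}, and on that ground it is called minimax optimal. No lower bound for neural operators is proved there. The description of the reproducing kernel Hilbert space (RKHS) and the hard problems $2r+b\le1$ are left open.

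{\bf Irregular paths and symmetry.} In continuous-time statistics it is known that irregular sample paths speed up kernel estimators, up to the parametric rate \citep{CL,Bosq,BB00,BB08}. That theory concerns one long mixing trajectory, and its lower bounds are taken over classes of processes. \citet{TJ} showed that invariance under a Lie group lowers the dimension in the rate of kernel regression by the dimension of the orbits. \citet{CBR} obtained gains from outputs with weakly correlated parts. These are the closest precursors of our results. We assume neither mixing nor symmetry, and our lower bounds hold for each fixed input distribution.

{\bf Contribution.} A two-layer neural operator has the form $G(u)(x)=g(Z(x))$, where $Z(x)\in\R^D$ collects the features of $u$ at $x$. We show that its data complexity is decided by the random set $Z(\cX)=\{Z(x):x\in\cX\}$. The spectrum of the NTK depends only on the one-point distribution of $Z$ and cannot detect this set.

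First, for an arbitrary input distribution and an arbitrary grid, we give the minimax risk up to constants in terms of the probability that one input visits a small ball. Second, if $Z(\cX)$ has dimension $\gamma$, we prove that the minimax rate is
\[
n^{-\frac{2s}{2s+D-\gamma}}\qquad\text{in place of}\qquad n^{-\frac{2r}{2r+b}}=n^{-\frac{2s}{2s+D}},
\]
and that GD on both layers attains it. Our upper and lower bounds match up to logarithms jointly in $n$, the number of second-stage samples, the width and the noise level. They cover every $s>0$, and the upper bound allows data from operators that the architecture cannot represent. Third, we evaluate the codimension $D-\gamma$ for the Gaussian inputs commonly used to train neural operators.

{\bf Organization.} Section 2 describes the architecture and identifies its RKHS. Section 3 contains the results and an outline of the proof, and Section 4 works out examples. The proofs are in the appendices.

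\section{Setup}

Let $\cX=[0,1)^d$, with Lebesgue measure. A data pair $(u,v)$ consists of jointly measurable random functions $u:\cX\to\R^{d_y}$ and $v:\cX\to\R$. The law of $u$ is $\mu_u$. For a fixed operator $A$, for instance a vector of kernel integral operators, put
\[
Y(x)=(A(u)(x),u(x))\in\R^q .
\]
The feature vector is either $Z(x)=Y(x)$, in which case we set $p=0$, or $Z(x)=(Y(x),x)$, in which case we set $p=d$. These choices correspond to the bias functions $c(x)=1$ and $c(x)=(x,1)$ in \citet{NM24}. Let $D=q+p$, and let $\nu$ be the law of $Z(x)$ for uniform $x$.

From $n$ independent pairs we observe the inputs $u_i$ and the values $v_{ij}=v_i(x_j)$ at $m$ second-stage points common to all $i$. Except in Theorem \ref{thm:hit}, these points are i.i.d.\ uniform and independent of the functions. We write $Z_{ij}$ for the features of $u_i$ at $x_j$. With $N=nm$, the symbols $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ denote the empirical inner product and norm, averaged over $(i,j)$.

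Throughout, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is a Euclidean, Hilbert or operator norm. Constants $C,c>0$ do not depend on $n$, $m$, the width, the initialization scale, the stopping time, the noise level or the target. We put $\Lambda=2+\log N$ and write $a\lesssim b$ if $a\le\Lambda^Cb$. We write $a\approx b$ if $a\lesssim b\lesssim a$.

\subsection{Two-Layer Neural Operator}

Fix an integer $k\ge2$, the activation $\sigma(t)=\max(t,0)^k$, and a smoothness
\[
0<s\le s_0:=k+\tfrac{D-1}2 .
\]
Every $s>0$ is admissible for large $k$. For an even width $M$ we consider
\begin{equation}\label{eq:net}
G_\theta(u)(x)=g_\theta(Z(x)),\qquad g_\theta(z)=\frac1{\sqrt M}\sum_{l=1}^Ma_l\,\sigma(\langle b_l,\bar z\rangle),\qquad\theta=(a_l,b_l)_{l\le M}.
\end{equation}
Here $\bar z=(y/R,x,1)\in\R^{D+1}$ for $z=(y,x)$, with $x$ omitted if $p=0$. The normalization $R$ is the smallest positive integer with $\sup_x\PP(|Y(x)|\ge R)\le N^{-2s-1}$. It stays bounded for bounded features, and $R\le C\Lambda$ under Assumption \ref{ass:marg} below. Let $\Omega=[-R,R)^q\times[0,1)^p$.

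{\bf Initialization.} We use the symmetric scheme of \citet{NM24} with a scale $\tau\ge1$. For $l\le M/2$ the $b_l$ are independent and uniform on the unit sphere, $b_{l+M/2}=b_l$, and $a_l=-a_{l+M/2}=\tau$. Thus $g_{\theta_0}=0$.

{\bf Gradient Descent.} All parameters are trained by
\[
\theta_{t+1}=\theta_t-\frac{\alpha_0}{\tau^2}\,\nabla_\theta\,\tfrac12\|g_{\theta_t}-v\|_N^2 ,
\]
where $\alpha_0>0$ depends only on $k$ and $D$ and is specified in Appendix \ref{app:gd}. The estimator $\widehat G_T$ is $G_{\theta_T}$ with its values clipped to $[-1,1]$.

\subsection{Neural Tangent Kernel (NTK)}

In the coordinates $w=\tau(\theta-\theta_0)$, with one block $w^{(l)}\in\R^{D+2}$ per neuron, the linearized network is
\[
f_w(z)=\frac1{\sqrt M}\sum_{l=1}^M\langle w^{(l)},\phi_{b_l}(z)\rangle,\qquad
\phi_b(z)=\big(\tau^{-1}\sigma(\langle b,\bar z\rangle),\ \sigma'(\langle b,\bar z\rangle)\,\bar z\big),
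\]
where the $b_l$ are the initial weights. Let $\cH$ be the RKHS on $\Omega$ of the kernel $\E_b\langle\phi_b(z),\phi_b(z')\rangle$. For features in $\Omega$, the RKHS of the vector-valued NTK consists of the operators $u\mapsto f(Z(\cdot))$ with $f\in\cH$. A known representation theorem identifies $\cH$.

\begin{proposition}\label{prop:rkhs}
We have $\cH=H^{s_0}(\Omega)$. The norms agree up to a factor $CR^C$, uniformly in $\tau\ge1$.
\end{proposition}

If $\nu$ has a density bounded above and below on a bounded Lipschitz domain and vanishing elsewhere, the exponents of \citet{NM24} are therefore $b=D/(2s_0)$ and, for targets in $H^s$, $r=s/(2s_0)$; see \citet{FS}. Their rate then reads $n^{-2s/(2s+D)}$, and the hard problems are those with $s\le k-\frac12$.

\section{Main Results}

\subsection{Assumptions and Main Results}

We write the data as
\begin{equation}\label{eq:model}
v(x)=g^*(Z(x))+\varepsilon(x),\qquad\E[\varepsilon(x)\mid Z(x)]=0,\qquad|\varepsilon(x)|\le\varsigma\qquad(x\in\cX),
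\end{equation}
with $|g^*|\le1$ and $\varsigma\in[0,1]$. The dependence of $\varepsilon$ across space is arbitrary. Then $g^*(Z(\cdot))$ minimizes the expected square loss among all operators of the form $g(Z(\cdot))$. For $p=d$ every pair with $|v|\le\frac12$ can be written as in \eqref{eq:model}, and for $p=0$ every stationary such pair can. In particular $v$ may solve a PDE with data $u$, and $\varepsilon$ is then the part of the solution that the architecture cannot represent.

{\bf The minimax risk for every input distribution.} Let the points $x_1,\dots,x_m$ be arbitrary and fixed. Define the hitting probability and the local resolution by
\[
\mathfrak h(z,t)=\PP\Big(\min_{j\le m}|Z(x_j)-z|\le t\Big),\qquad
h_n(z)=\min\Big\{1,\ \inf\{t>0:n\,t^{2s}\,\mathfrak h(z,t)\ge1\}\Big\}.
\]

\begin{theorem}[Hitting Formula]\label{thm:hit}
Let $\mu_u$ be arbitrary, $s>0$, and let $W_0\subset\R^D$ be a unit cube. Consider all laws \eqref{eq:model} with input law $\mu_u$, $\varsigma=1$, $\E[\varepsilon(x)\mid u]=0$, and $g^*$ in the unit ball of the H\"older space $C^s(\R^D)$. Then
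\[
c\int_{W_0}h_n(z)^{2s}\,dz\ \le\ \inf_{\hat g}\,\sup\ \E\int_{W_0}(\hat g-g^*)^2\,dz\ \le\ C\int_{W_0}h_n(z)^{2s}\,dz,
\]
where $c$ and $C$ depend only on $s$ and $D$.
\end{theorem}

Thus it matters whether an input visits a region of feature space, but not how long it stays there. For $m=1$, $h_n$ is essentially the local rate of \citet{Gai} and \citet{SZ}. Theorem \ref{thm:hit} needs no density or doubling condition. Its estimator uses $\mu_u$, and we now turn to GD.

{\bf Rates of convergence.} From here on the $x_j$ are random, and $K\ge1$ is a constant.

\begin{assumption}[Data Distribution]\label{ass:marg}
There is a probability density $\varrho\le K$ on $\R^q$ with $\int e^{|y|/K}\varrho(y)\,dy\le K$ such that, for every $x$, $Y(x)$ has a density between $\varrho/K$ and $K\varrho$.
\end{assumption}

No lower bound or smoothness is required of $\varrho$. The next assumption says that $Z(\cX)$ has dimension $\gamma$. Part (a) bounds a correlation dimension from below and part (b) bounds the box dimension from above.

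\begin{assumption}[Dimension of the Range]\label{ass:dim}
Let $\gamma\in[0,D]$ and $L(h)=K\log^K(e/h)$. For all $h\in(0,1]$:
\begin{enumerate}
\item[(a)] There is a measurable $\varphi_h:\cX^2\to[0,1]$ such that, for all $x,x'$,
\[
\PP\big(|Z(x')-Z(x)|\le h\mid Z(x)\big)\le\varphi_h(x,x')\ \text{ a.s.},\qquad\int_\cX\varphi_h(x,x'')\,dx''\le L(h)h^\gamma .
\]
\item[(b)] The expected number of cubes of the grid $h\mathbb Z^D$ that meet $Z(\cX)$ is at most $L(h)h^{-\gamma}$.
\end{enumerate}
We call $\kappa=D-\gamma$ the codimension.
\end{assumption}

Let $\mathcal M(s,\varsigma)$ be the set of laws \eqref{eq:model} with input law $\mu_u$ and $\|g^*\|_{H^s(\R^D)}\le1$. For $W\subset\R^q$ and a fresh input $u$ define
\[
\cR_W(\widehat G)=\E\int_\cX\one\{Y(x)\in W\}\big(\widehat G(u)(x)-g^*(Z(x))\big)^2dx,\qquad\cR=\cR_{\R^q}.
\]
For our estimator, $\cR$ is the expected excess risk. A {\it window} is a bounded open box $W$ such that $\varrho\ge1/K$ within distance $1/K$ of $W$. Windows are needed only for small noise, when rarely visited features may dominate $\cR$.

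\begin{theorem}[Upper Bound]\label{thm:up}
Let Assumptions \ref{ass:marg} and \ref{ass:dim}(a) hold. There is a constant $C_0$ with the following property. Let $1/h\in\mathbb N$ and $T=\lceil h^{-2s_0}/\alpha_0\rceil$, and assume
\begin{equation}\label{eq:cond}
V:=\frac1{nh^{\kappa}}+\frac1{nmh^D}\le\Lambda^{-C_0},\qquad Mh^D\ge\Lambda^{C_0},\qquad\tau^2M\ge\Lambda^{C_0}T^2 .
\end{equation}
If $p=d$, assume also $mh^d\ge\Lambda^{C_0}$. Then, uniformly over $\mathcal M(s,\varsigma)$ and for each window $W$,
\[
\cR(\widehat G_T)\lesssim h^{2s}+V,\qquad\cR_W(\widehat G_T)\lesssim h^{2s}+\varsigma^2V .
\]
\end{theorem}

The resulting rate is
\begin{equation}\label{eq:psi}
\Psi=\Big(\frac{\varsigma^2}n\Big)^{\frac{2s}{2s+\kappa}}+\Big(\frac{\varsigma^2}{nm}\Big)^{\frac{2s}{2s+D}}+n^{-\frac{2s}\kappa}+(nm)^{-\frac{2s}D}+m^{-\frac{2s}p},
\end{equation}
where the third term is omitted if $\kappa=0$ and the fifth if $p=0$.

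\begin{theorem}[Lower Bound]\label{thm:low}
Let Assumptions \ref{ass:marg} and \ref{ass:dim}(b) hold, and let $W$ be a bounded box with $\int_W\varrho>0$. Every estimator $\widehat G$, even one that knows $\mu_u$, satisfies $\sup_{\mathcal M(s,\varsigma)}\cR_W(\widehat G)\gtrsim\Psi$. If $\widehat G$ is a clipped or unclipped network \eqref{eq:net} of width $M$, the supremum is also at least $c(M\log M)^{-2s/D}$.
\end{theorem}

\begin{corollary}[Codimension Law]\label{cor:law}
Let Assumptions \ref{ass:marg} and \ref{ass:dim} hold and $n\ge2\Lambda^{C_0}$. Then
\[
\inf_{\widehat G}\sup_{\mathcal M(s,1)}\cR(\widehat G)\ \approx\ n^{-\frac{2s}{2s+D-\gamma}}+(nm)^{-\frac{2s}{2s+D}}+m^{-\frac{2s}p},
\qquad\inf_{\widehat G}\sup_{\mathcal M(s,\varsigma)}\cR_W(\widehat G)\ \approx\ \Psi
\]
for each window $W$. Among estimators of width $M$ the term $M^{-2s/D}$ is added to both rates. Early-stopped GD attains all these rates.
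\end{corollary}

We comment on these results, ignoring logarithms. For $\varsigma=1$, risk $\epsilon^2$ requires $n=\epsilon^{-2-\kappa/s}$ functions. With this $n$ it requires $m=\epsilon^{-\gamma/s}$ second-stage samples and $M=\epsilon^{-D/s}$ neurons, and GD succeeds with all three budgets at once. The kernel rate asks for $\epsilon^{-2-D/s}$ functions. Hence one function is worth $\epsilon^{-\gamma/s}$ independent point samples, however strongly the noise is correlated in space. For $p=0$ the kernel rate is already reached with $m=1$.

The kernel rate is minimax only if $\gamma=0$, as for inputs that are constant in space. If $p=d$, Assumption \ref{ass:dim}(a) always holds with $\gamma=d$: take $\varphi_h=\one\{|x-x'|\le h\}$. With positional encoding and a sufficiently fine grid, GD therefore beats the kernel rate for every input law satisfying Assumption \ref{ass:marg}. At the other extreme $\kappa=0$, the rate is $1/n$ on an infinite-dimensional class. If moreover $\varsigma=0$, then $\log^C(1/\epsilon)$ finely sampled functions give risk $\epsilon^2$ on a window.

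{\bf Gaussian inputs.} Identify $\cX$ with the torus and let $u\sim\mathcal N(0,(1-\Delta)^{-\beta-d/2})$ with $\beta>0$. Consider the features
\begin{equation}\label{eq:gauss}
Y_\ell=(1-\Delta)^{(\beta-\beta_\ell)/2}u,\qquad H_\ell=\min(\beta_\ell,1),
\end{equation}
where the $\beta_\ell>0$ are distinct and one of them equals $\beta$. If $p=d$, we also allow convolutions of $u$ with linearly independent trigonometric polynomials, as in a Fourier layer \citep{FNO}. These features and the positional coordinates are given the exponent $H_\ell=1$.

\begin{theorem}[Codimension of Gaussian Inputs]\label{thm:gauss}
These features satisfy Assumptions \ref{ass:marg} and \ref{ass:dim} with
\[
\kappa=\max_{t\ge0}\Big\{\sum_{\ell=1}^D\min(1,tH_\ell)-dt\Big\}.
\]
In particular, $\kappa=0$ if and only if $\sum_\ell H_\ell\le d$.
\end{theorem}

The corresponding $\gamma$ is the dimension of the range of a Gaussian vector field found by \citet{Xiao}. We verify the quantitative form that we need.

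\begin{remark}[Scope]
As in \citet{NM24}, there is one hidden layer and $A$ is fixed. The stopping time depends on $s$, $\gamma$ and $\varsigma$. The minimal width uses a large scale $\tau$, that is, lazy training \citep{COB}; the choice $\tau=1$ is covered for $M\ge\Lambda^{C_0}T^2$. The lower bound uses noise that is centered given $u$ and correlated in space. For noise that is independent across points we do not claim that the first term of \eqref{eq:psi} is necessary. The term $m^{-2s/p}$ is familiar from functional data on a common grid \citep{CY}, and $M^{-2s/D}$ is the known approximation rate \citep{LMX}.
\end{remark}

\subsection{Outline of Proof}

We cut feature space into cells of side $h$. By Assumption \ref{ass:dim}(a), a function that visits a cell puts on average a fraction of at most about $h^\gamma+1/m$ of its points there. Applying the Cauchy--Schwarz inequality in each cell, rather than over all of $\cX$, reduces the variance by this factor (Lemma \ref{lem:grid}).

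The NTK is not local, so we split each tangent function into a piecewise polynomial and a remainder. About $h^{-D}$ random neurons suffice to control the remainder (Lemma \ref{lem:rf}). Occupation times may be heavy-tailed and $\varrho$ may vanish, so the usual concentration of the empirical covariance is not available. We prove a one-sided bound instead, by discarding in the analysis a small part of feature space and all long visits to a cell (Proposition \ref{prop:norm}). Finally, GD behaves like a penalized least-squares estimator (Proposition \ref{prop:gd}).

For the lower bounds, each function carries one independent noise variable per cell. All its visits to that cell then amount to a single observation.

\section{Illustration}

Let $u$ be the Gaussian field above, $H=\min(\beta,1)$, and let $A=(1-\Delta)^{-1}$ be the solution operator of the screened Poisson equation. On a fine grid the minimax rate is $n^{-2s/(2s+\kappa)}$, with the following values from Theorem \ref{thm:gauss}.
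\begin{center}
\begin{tabular}{lccc}
features $Z$ & $d$ & $D$ & $\kappa$\\\hline
$(Au,u,x)$ & $1$ & $3$ & $1+H$\\
$(Au,u)$ & $1$ & $2$ & $H$\\
$(Au,u)$ & $\ge2$ & $2$ & $0$\\
($d_k$ Fourier features, $u$, $x$) & any & $d_k+1+d$ & $d_k+H$
\end{tabular}
\end{center}
For $s=1$ and $H=\frac12$, the first row gives $n^{-4/7}$ in place of $n^{-2/5}$, and the third gives $n^{-1}$ in place of $n^{-1/2}$. In the last row the exponent does not depend on the spatial dimension.

The gap also occurs for bounded smooth inputs, as assumed by \citet{NM24}. Let $u(x)=\zeta_1\cos2\pi x+\zeta_2\sin2\pi x$ with $\zeta$ uniform on a centered disc, let $A(u)(x)=2\int_0^1\sin(2\pi(x-y))u(y)\,dy$, and let $p=d=1$. Then $\nu$ is uniform on a cylinder, so $n^{-2r/(2r+b)}=n^{-2s/(2s+3)}$. The features are uniformly Lipschitz, so $\gamma=1$ and the minimax rate is $n^{-2s/(2s+2)}$.

\appendix

\section{Preliminaries}

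\begin{proof}[Proof of Proposition \ref{prop:rkhs}]
On a bounded Lipschitz domain in $\R^D$, the functions $z\mapsto\E_b[\psi(b)\langle b,(z,1)\rangle_+^j]$ with $\psi\in L^2(\mathbb S^D)$, normed by the smallest possible $\|\psi\|_{L^2}$, form the space $H^{(D+2j+1)/2}$ with an equivalent norm \citep[Theorem 2.3]{LMX}; see also \citet{Bach1}. Apply this on $(-1,1)^q\times(0,1)^p$ with $j=k$ and $j=k-1$. Then $\cH$ consists of the sums $\tau^{-1}f_0+k\sum_{a=1}^{D+1}\bar z_af_a$ with $f_0\in H^{s_0+1}$ and $f_a\in H^{s_0}$, with the corresponding infimum norm. Multiplication by $\bar z_a$ is bounded on $H^{s_0}$, and $\bar z_{D+1}=1$. This gives both inclusions. Rescaling $y$ changes Sobolev norms by powers of $R$.
\end{proof}

Until the end of the proof of Theorem \ref{thm:up} we work under its hypotheses and put $\lambda=h^{2s_0}$. No constant depends on $h$ or on $C_0$, which is chosen last. Since $V\le1$, we have $h\ge1/N$. We call an event {\it likely} if its complement has probability at most $CN^{-2s}$, which is at most $Ch^{2s}$. By the choice of $R$ it is likely that all $Z_{ij}$ lie in $\Omega$.

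Divide $\Omega$ into half-open cells $Q=Q'\times Q''\subset\R^q\times\R^p$ of side $h$. There are $\lesssim h^{-D}$ of them. ``Polynomial'' means of degree at most $\lceil s_0\rceil$ in each variable. Let $\cP$ be the space of functions that are polynomial on each cell, and let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto $\cP$. We use Sobolev--Slobodeckij norms, whose squares are superadditive over cells. Since $s_0>D/2$, scaling, the Sobolev embedding and the Bramble--Hilbert lemma \citep{DS} give, for $P\in\cP$ and $f\in\cH$,
\begin{gather}
\sup_QP^2\le Ch^{-D}\int_QP^2dz,\label{eq:inv}\\
\sup_Q|f-\Pi f|^2\le C\lambda h^{-D}\|f\|_{H^{s_0}(Q)}^2,\qquad\sum_Q\|f\|^2_{H^{s_0}(Q)}\lesssim\|f\|_\cH^2.\label{eq:bh}
\end{gather}
For a bounded operator $\mathcal S$ between Hilbert spaces we have the ridge identity
\begin{equation}\label{eq:ridge}
\min_w\big\{\|F-\mathcal Sw\|^2+\lambda\|w\|^2\big\}=\lambda\langle F,(\mathcal S\mathcal S^*+\lambda)^{-1}F\rangle .
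\end{equation}

\begin{proposition}\label{prop:bern}
Let $\xi_1,\dots,\xi_J$ be i.i.d.\ positive operators on a separable Hilbert space with $\tr\xi_1\le B$ and $\E\xi_1\preceq I$. For $0<t\le1$,
\[
\PP\Big(\Big\|\frac1J\sum_i\xi_i-\E\xi_1\Big\|>t\Big)\le C(1+B)e^{-cJt^2/B}.
\]
\end{proposition}

\begin{proof}
If $\|\xi_1\|\le B$ and $\E\xi_1^2\preceq\mathcal V$, the operator Bernstein inequality \citep{Tropp,Min} bounds this probability by $C(\tr\mathcal V/\|\mathcal V\|)\exp(-cJt^2/(\|\mathcal V\|+Bt))$. Take $\mathcal V=B(\E\xi_1+P_0)$ with a rank-one projection $P_0$. Then $B\le\|\mathcal V\|\le2B$ and $\tr\mathcal V\le B(B+1)$.
\end{proof}

\section{Error Bounds}

\subsection{Random Features}

Let $w^*$ minimize $\|f_w-g^*\|_{L^2(\Omega)}^2+\lambda\|w\|^2$. It is independent of the data. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The next lemma follows the leverage method of \citet{Bach2} and \citet{RR}.

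\begin{lemma}\label{lem:rf}
Let $\mu\ge dz$ be a fixed measure on $\Omega$ with $\mu(Q)\le Ch^D$ for all cells. It is likely that
\begin{gather}
\|f_w-\Pi f_w\|_\mu^2\lesssim\lambda\|w\|^2\quad\text{for all }w,\label{eq:rem}\\
\|f_{w^*}-g^*\|_{L^2(\Omega)}^2+\lambda\|w^*\|^2\lesssim h^{2s}.\label{eq:appr}
\end{gather}
\end{lemma}

\begin{proof}
Let $\mathcal S:\cH\to L^2(\mu)$ be the inclusion and $\mathcal S_Mw=f_w\in L^2(\mu)$. Put $\cL=\mathcal S\mathcal S^*$ and $\cL_M=\mathcal S_M\mathcal S_M^*$. Then $\cL_M$ is an average of $M/2$ independent copies of $\sum_F F\otimes F$, where $F$ runs over the $D+2$ components of $\phi_b$, and $\E\cL_M=\cL$. We claim that, for every $b$ and every component,
\begin{equation}\label{eq:lev}
\langle F,(\cL+\lambda)^{-1}F\rangle_\mu\lesssim h^{-D}.
\end{equation}
By \eqref{eq:ridge} it suffices to find $F_1$ with $\|F_1\|_\cH^2+\lambda^{-1}\|F-F_1\|_\mu^2\lesssim h^{-D}$.

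Each $F$ is an affine function with bounded coefficients times $\langle b,\bar z\rangle_+^{k-1}$. If $\langle b,\bar z\rangle$ has no zero in $\overline\Omega$, then $F$ is a polynomial and we take $F_1=F$. Otherwise $\langle b,\bar z\rangle$ is a multiple, by a factor in $(0,1]$, of the signed distance $t(z)$ to a hyperplane meeting $\overline\Omega$. Take $F_1=F\,\psi_0(t/h)$, where $\psi_0$ is smooth, vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. The slab $\{0\le t\le h\}$ meets $\lesssim h^{1-D}$ cells, so its $\mu$-measure is $\lesssim h$. Hence
\[
\|F-F_1\|_\mu^2\lesssim h^{2k-1}=\lambda h^{-D}.
\]
Derivatives of $F_1$ of order $j$ are $\lesssim h^{k-1-j}$ in the slab and $\lesssim1$ outside it. So $\|F_1\|_{H^j}^2\lesssim h^{2k-1-2j}$ for integers $j\ge k$, and by interpolation for $j=s_0\ge k$. As $2k-1-2s_0=-D$, this proves \eqref{eq:lev}.

Conjugate the summands of $\cL_M$ by $(\cL+\lambda)^{-1/2}$. Their traces are $\lesssim h^{-D}$ by \eqref{eq:lev}. Since $Mh^D\ge\Lambda^{C_0}$, Proposition \ref{prop:bern} makes it likely that
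\[
\tfrac12(\cL+\lambda)\preceq\cL_M+\lambda\preceq\tfrac32(\cL+\lambda).
\]
By \eqref{eq:inv} and $\mu\ge dz$, the operator $\Pi$ has norm at most $C$ on $L^2(\mu)$. By \eqref{eq:bh}, $\|(I-\Pi)\mathcal S\|^2\lesssim\lambda$. The upper inequality thus gives $\|(I-\Pi)\cL_M(I-\Pi)^*\|\lesssim\lambda$, which is \eqref{eq:rem}.

Now use the lower inequality for $\mu=dz$. By \eqref{eq:ridge}, the left side of \eqref{eq:appr} is at most $2\min_{f\in\cH}\{\|f-g^*\|^2_{L^2(\Omega)}+\lambda\|f\|_\cH^2\}$. Take for $f$ the part of $g^*$ with frequencies up to $1/h$. Then $\|f-g^*\|^2_{L^2}\le Ch^{2s}$ and $\|f\|_{H^{s_0}}^2\le Ch^{2s-2s_0}$.
\end{proof}

\subsection{Second-Stage Samples}

Let $\hat\nu_i=\frac1m\sum_j\delta_{Z_{ij}}$ and $\hat\nu=\frac1n\sum_i\hat\nu_i$. Write $\E_X$ for expectation given the grid $x_1,\dots,x_m$, and $\nu_X=\E_X\hat\nu_1$. We regard $\varrho$ as a function of $z=(y,x)$.

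\begin{lemma}\label{lem:grid}
There is a number $\omega>0$ with $\omega/(nh^D)\lesssim V$ such that the grid is likely to have the following properties, for all cells $Q=Q'\times Q''$.
\begin{enumerate}
\item[(i)] $\E_X[\hat\nu_i(Q)\mid Z_{ij}]\le\omega$ on the event $\{Z_{ij}\in Q\}$.
\item[(ii)] For $P\in\cP$ and measurable $S'\subset Q'$, the integrals of $P^2$ over $S'\times Q''$ against $\nu_X$ and against $\varrho\,dz$ agree up to a factor $2K$.
\item[(iii)] For each bounded Hilbert-valued function $F$ that vanishes outside $Q$,
\[
\E_X\|\langle\varepsilon,F\rangle_N\|^2\le\frac{\varsigma^2\omega}n\int\|F\|^2d\nu_X .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Given $x_j$, the variables $\varphi_h(x_j,x_{j'})$ with $j'\ne j$ are i.i.d.\ in $[0,1]$, with mean at most $L(h)h^\gamma$. By the scalar Bernstein inequality and a union bound, it is likely that for all $j$
\[
\frac1m\sum_{j'=1}^m\varphi_h(x_j,x_{j'})\le\omega:=2L(h)h^\gamma+C\Lambda/m .
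\]
Two points of one cell are within distance $h$, so (i) follows.

For $p=0$, (ii) is immediate from Assumption \ref{ass:marg}. For $p=d$, let $e$ be the vector of an orthonormal polynomial basis in $L^2(Q'')$, extended by zero. Then $\|e\|^2\le Ch^{-d}$. Apply Proposition \ref{prop:bern} to $e(x_j)e(x_j)^\top$ and use $mh^d\ge\Lambda^{C_0}$. It is likely that, on each $Q''$, the empirical and the Lebesgue integral of every squared polynomial agree up to a factor $2$. Apply this to $P(y,\cdot)$ and integrate in $y$.

Given the grid, the $n$ vectors $\frac1m\sum_j\varepsilon_i(x_j)F(Z_{ij})$ are independent and centered. By Cauchy--Schwarz over the points in $Q$, the $i$th has squared norm at most
\[
\varsigma^2\,\hat\nu_i(Q)\cdot\frac1m\sum_j\|F(Z_{ij})\|^2 .
\]
Condition the $j$th term on $Z_{ij}$ and use (i) to get (iii).
\end{proof}

For the rest of this appendix we fix a grid with these properties.

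\subsection{Comparing Empirical and Population Norms}

Put $\eta=C_1\Lambda\omega/(nh^D)$, with a large constant $C_1$ chosen in Proposition \ref{prop:norm}. Then $\eta\lesssim V$. The next lemma is a variant of outlier removal \citep{DV}.

\begin{lemma}\label{lem:trim}
There is a deterministic set $S=S'\times[0,1)^p\subset\Omega$ with $\int_{\Omega\setminus S}\varrho\,dz\lesssim V$ that contains every cell on which $\varrho\ge1/K$ and has the following property. With $\|F\|_*^2=\int_\Omega F^2(\one_S\varrho+\lambda)\,dz$,
\begin{equation}\label{eq:trim}
P(z)^2\le\frac C{\eta h^D}\|P\one_Q\|_*^2\qquad\text{for all }P\in\cP,\ z\in S\cap Q .
\end{equation}
\end{lemma}

\begin{proof}
We define $S'$ on each $Q'$. If $\varrho\ge1/K$ there, keep all of $Q'$. Then \eqref{eq:trim} follows from \eqref{eq:inv} and $\eta\le1$.

Otherwise let $e$ be the vector of an orthonormal polynomial basis in $L^2(Q')$ and put $t=\eta h^q$. For $\chi:Q'\to[0,1]$ let $\Gamma_\chi=\lambda I+\int ee^\top\chi\varrho\,dy$, so that $\lambda I\preceq\Gamma_\chi\preceq(K+1)I$. By weak-$*$ compactness some $\chi$ minimizes
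\[
\log\det\Gamma_\chi-t^{-1}\int\chi\varrho\,dy .
\]
Comparison with the constant function $1$ gives $\int(1-\chi)\varrho\le Ct\log((K+1)/\lambda)\le Ct\Lambda$. Decreasing $\chi$ on any set cannot decrease the objective. Differentiating, we find that $e^\top\Gamma_\chi^{-1}e\le1/t$ holds $\varrho$-almost everywhere on $\{\chi>0\}$.

Let $S'\cap Q'=\{y:e(y)^\top\Gamma_\chi^{-1}e(y)\le1/t\}$. Then $\chi\le\one_{S'}$ holds $\varrho$-almost everywhere. So the mass removed from $Q'$ is at most $C\Lambda\eta h^q$, which sums to $\lesssim V$. For $y\in S'\cap Q'$ and every $x\in Q''$, Cauchy--Schwarz gives
\[
P(y,x)^2\le t^{-1}\int_{Q'}P(y',x)^2(\one_{S'}\varrho+\lambda)(y')\,dy' .
\]
If $p=d$, conclude with $P(y',x)^2\le Ch^{-p}\int_{Q''}P(y',x')^2dx'$.
\end{proof}

Define $\|w\|_\lambda^2=\|f_w\|_N^2+\lambda\|w\|^2$.

\begin{proposition}\label{prop:norm}
It is likely that $\|\Pi f_w\|_*+\|f_w\|_*\lesssim\|w\|_\lambda$ for all $w$.
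\end{proposition}

\begin{proof}
On each cell $Q$ let $\tilde\nu_i=\one_S\hat\nu_i$ if $\hat\nu_i(Q)\le2\omega$, and $\tilde\nu_i=0$ otherwise. Put $\tilde\nu=\frac1n\sum_i\tilde\nu_i\le\hat\nu$. By Lemma \ref{lem:grid}(i) and Markov's inequality, a point $Z_{ij}\in S$ is kept with conditional probability at least $\frac12$. Hence $\frac12\one_S\nu_X\le\E_X\tilde\nu\le\one_S\nu_X$. By Lemma \ref{lem:grid}(ii), for $P\in\cP$,
\[
\frac1{4K}\big(\|P\|_*^2-\lambda\|P\|_{L^2}^2\big)\le\E_X\|P\|_{\tilde\nu}^2\le2K\|P\|_*^2 .
\]
Let $e_Q$ be the vector of a $\|\cdot\|_*$-orthonormal polynomial basis on $Q$, extended by zero. The matrices $(2K)^{-1}\int e_Qe_Q^\top d\tilde\nu_i$ are i.i.d.\ with mean at most $I$. By \eqref{eq:trim} and $\tilde\nu_i(Q)\le2\omega$, their trace is at most $C\omega/(\eta h^D)=Cn/(C_1\Lambda)$. For large $C_1$, Proposition \ref{prop:bern} and a union bound over cells make it likely that $\|P\|_{\tilde\nu}^2$ differs from its mean by at most $\|P\|_*^2/(8K)$, for all $P\in\cP$. On this event
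\[
\|P\|_*^2\le8K\|P\|_{\tilde\nu}^2+2\lambda\|P\|_{L^2}^2,\qquad\tilde\nu(Q)\le3K\|\one_Q\|_*^2\le Ch^D .
\]
The measure $\mu=dz+\tilde\nu$ is independent of the initialization, so Lemma \ref{lem:rf} applies to it. Using \eqref{eq:rem},
\[
\|\Pi f_w\|_{\tilde\nu}\le\|f_w\|_N+\|f_w-\Pi f_w\|_\mu\lesssim\|w\|_\lambda .
\]
Also $\|\Pi f_w\|_{L^2}\le\|f_w\|_{L^2}\lesssim\|w\|$. Together these give $\|\Pi f_w\|_*\lesssim\|w\|_\lambda$. Finally $\|f_w-\Pi f_w\|_*\le C\|f_w-\Pi f_w\|_\mu\lesssim\|w\|_\lambda$.
\end{proof}

\subsection{Bounding the Noise}

\begin{proposition}\label{prop:noise}
There is a random variable $\Xi$ with $\E_X\Xi^2\lesssim\varsigma^2V$ such that, if all $Z_{ij}\in\Omega$ and the event of Proposition \ref{prop:norm} occurs, then $\langle\varepsilon,f_w\rangle_N\lesssim\Xi\,\|w\|_\lambda$ for all $w$.
\end{proposition}

\begin{proof}
We split
\[
\langle\varepsilon,f_w\rangle_N=\underbrace{\langle\varepsilon,\one_S\Pi f_w\rangle_N}_{\mathcal I}+\underbrace{\langle\varepsilon,\one_S(f_w-\Pi f_w)\rangle_N}_{\mathcal{II}}+\underbrace{\langle\varepsilon,\one_{\Omega\setminus S}f_w\rangle_N}_{\mathcal{III}} .
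\]

{\bf Bounding $\mathcal I$.} Expanding in the bases $e_Q$ gives $\mathcal I\le\Xi_1\|\Pi f_w\|_*$ with $\Xi_1^2=\sum_Q\|\langle\varepsilon,\one_Se_Q\rangle_N\|^2$. By Lemma \ref{lem:grid}(ii) and (iii), each term has mean at most $C\varsigma^2\omega/n$. So $\E_X\Xi_1^2\lesssim\varsigma^2V$.

{\bf Bounding $\mathcal{II}$.} Let $\Phi(f)=\langle\varepsilon,\one_S(f-\Pi f)\rangle_N$. Then $\mathcal{II}\le\Xi_2\sqrt\lambda\|w\|$ with $\lambda\Xi_2^2=\frac1M\sum_l\|\Phi(\phi_{b_l})\|^2$. The functional $\Phi$ is a finite signed measure that does not depend on the initialization. Averaging over the initialization and using \eqref{eq:bh},
\[
\E_b\|\Phi(\phi_b)\|^2=\sup_{\|f\|_\cH\le1}\Phi(f)^2\lesssim\sum_Q\|\Phi_Q\|^2,
\]
where $\Phi_Q\in H^{s_0}(Q)^*$ is the contribution of the points in $Q$. We have $\Phi_Q=\langle\varepsilon,F_Q\rangle_N$, where $F_Q(z)$ is the functional $f\mapsto\one_{S\cap Q}(z)(f-\Pi f)(z)$. By \eqref{eq:bh}, $\|F_Q\|^2\le C\lambda h^{-D}\one_Q$. Lemma \ref{lem:grid}(iii) now yields
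\[
\E_X\Xi_2^2\lesssim\frac{\varsigma^2\omega}{nh^D}\sum_Q\nu_X(Q)\lesssim\varsigma^2V .
\]

{\bf Bounding $\mathcal{III}$.} We have $\mathcal{III}\le\Xi_3\|f_w\|_N$ with $\Xi_3^2=\varsigma^2\hat\nu(\Omega\setminus S)$. By Lemma \ref{lem:trim}, $\E_X\Xi_3^2\lesssim\varsigma^2V$.

The claim follows with $\Xi=\Xi_1+\Xi_2+\Xi_3$.
\end{proof}

\section{Bounds on the Iterates}\label{app:gd}

Put $\tilde f_w=g_{\theta_0+w/\tau}$ and $\cE(w)=\frac12\|\tilde f_w-v\|_N^2$. The iteration becomes $w_{t+1}=w_t-\alpha_0\nabla\cE(w_t)$ with $w_0=0$. On the convex set $U=\{w:\max_l\|w^{(l)}\|\le\tau\}$ we have $|a_l|\le2\tau$ and $\|b_l\|\le2$. The $l$th block of $\nabla_w\tilde f_w(z)$ is
\[
\frac1{\tau\sqrt M}\big(\sigma(\langle b_l,\bar z\rangle),\ a_l\sigma'(\langle b_l,\bar z\rangle)\bar z\big).
\]
Hence there is $C_\sigma\ge1$, depending only on $k$ and $D$, such that for $w\in U$ and $z\in\Omega$ this block has norm at most $C_\sigma/\sqrt M$ and is Lipschitz in $w^{(l)}$ with constant $\vartheta=C_\sigma/(\tau\sqrt M)$. In particular $\sup_\Omega|\tilde f_w-f_w|\le\vartheta\|w\|^2$ on $U$. We fix $\alpha_0=1/(2C_\sigma^2)$. By \eqref{eq:cond},
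\[
T/\sqrt M\le\tau,\qquad\vartheta\le\lambda/200,\qquad\vartheta\operatorname{vol}(\Omega)^{1/2}\le\lambda .
\]
The following comparison argument is standard for weakly convex losses; see \citet{RK}.

\begin{proposition}\label{prop:gd}
If all $Z_{ij}\in\Omega$ and $\|f_{w^*}-g^*\|_N\le1$, then $\sup_\Omega|g_{\theta_T}-f_{w_T}|^2\le\lambda\|w_T\|^2$ and
\begin{equation}\label{eq:basic}
\|f_{w_T}-v\|_N^2+\frac\lambda8\|w_T-w^*\|^2\le\|f_{w^*}-v\|_N^2+3\lambda\|w^*\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Comparison with $w=0$ gives $\|f_{w^*}-g^*\|_{L^2(\Omega)}^2+\lambda\|w^*\|^2\le1$. The optimality condition $\lambda w^*=\int_\Omega(g^*-f_{w^*})\nabla_wf_w\,dz$ then bounds each block of $w^*$ by $\tau\vartheta\operatorname{vol}(\Omega)^{1/2}/\lambda\le\tau$. So $w^*\in U$, and $\|\tilde f_{w^*}-v\|_N\le3$.

For $w,w'\in U$ with $\|\tilde f_w-v\|_N\le2$, expanding the square gives
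\begin{equation}\label{eq:wc}
-2\vartheta\|w'-w\|^2\le\cE(w')-\cE(w)-\langle\nabla\cE(w),w'-w\rangle\le C_\sigma^2\|w'-w\|^2 .
\end{equation}
Initially the residual is $\|v\|_N\le2$. While the iterate is in $U$ and the residual is at most $2$, a step moves each block by at most $1/\sqrt M$. Since $T/\sqrt M\le\tau$, induction and the upper bound in \eqref{eq:wc} show for all $t<T$ that $w_{t+1}\in U$ and
\[
\cE(w_{t+1})\le\cE(w_t)-\frac{\alpha_0}2\|\nabla\cE(w_t)\|^2 .
\]
Together with the lower bound in \eqref{eq:wc} for $w'=w^*$, this yields
\[
\|w_{t+1}-w^*\|^2\le(1+4\alpha_0\vartheta)\|w_t-w^*\|^2-2\alpha_0\big(\cE(w_{t+1})-\cE(w^*)\big).
\]
Replace $\cE(w_{t+1})$ by the smaller value $\cE(w_T)$ and iterate. We have $1\le\alpha_0\lambda T\le2$, hence $(1+4\alpha_0\vartheta)^T\le2$. So for some $T'\in[T,2T]$,
\[
\|w_T-w^*\|^2+2\alpha_0T'\big(\cE(w_T)-\cE(w^*)\big)\le2\|w^*\|^2 .
\]
Dividing by $\alpha_0T'\in[1/\lambda,4/\lambda]$ gives
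\[
2\cE(w_T)+\frac\lambda4\|w_T-w^*\|^2\le2\cE(w^*)+2\lambda\|w^*\|^2\le11 .
\]
For $w\in\{w_T,w^*\}$ it follows that $\lambda\|w\|^2\le90$ and $\vartheta\|w\|^2\le1$. This proves the first claim. It also shows that $2\cE(w)$ and $\|f_w-v\|_N^2$ differ by at most $7\vartheta\|w\|^2$ at both points. These two errors sum to at most $14\vartheta\|w_T-w^*\|^2+21\vartheta\|w^*\|^2$, and \eqref{eq:basic} follows from $\vartheta\le\lambda/200$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Let $E_*=\|\one_\Omega(f_{w^*}-g^*)\|_N$. The density of $\nu$ is at most $K^2$ and $w^*$ is independent of the data. So, for an initialization satisfying \eqref{eq:appr}, the mean of $E_*^2$ over the functions and the grid is $\lesssim h^{2s}$. Let $\mathcal G$ be the intersection of $\{E_*\le1\}$ with all the likely events above. Its complement has probability $\lesssim h^{2s}$, and the clipped estimator has squared error at most $4$ there.

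On $\mathcal G$ put $\bar w=w_T-w^*$. By \eqref{eq:basic} and Proposition \ref{prop:noise},
\[
\tfrac18\|\bar w\|_\lambda^2\le2\langle\varepsilon+g^*-f_{w^*},f_{\bar w}\rangle_N+3\lambda\|w^*\|^2\lesssim(\Xi+E_*)\|\bar w\|_\lambda+h^{2s}.
\]
Hence $\|\bar w\|_\lambda^2\lesssim\Xi^2+E_*^2+h^{2s}$. By Propositions \ref{prop:gd} and \ref{prop:norm} and by \eqref{eq:appr},
\[
\int_S(g_{\theta_T}-g^*)^2d\nu\le C\big(\lambda\|w_T\|^2+\|f_{\bar w}\|_*^2+\|f_{w^*}-g^*\|^2_{L^2(\Omega)}\big)\lesssim\Xi^2+E_*^2+h^{2s}.
\]
The expectation of the right side on $\mathcal G$ is $\lesssim h^{2s}+\varsigma^2V$, and clipping does not increase the error.

Features outside $S$ contribute at most $4\nu(\Omega\setminus S)+4\nu(\Omega^c)\lesssim V+h^{2s}$. This proves the bound on $\cR$. If $h\le1/K$, every cell that meets $W\times[0,1)^p$ lies in $S$, so the term $\nu(\Omega\setminus S)$ is absent from $\cR_W$. If $h>1/K$, the bound on $\cR_W$ is trivial.
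\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:law}]
The lower bounds are Theorem \ref{thm:low}. Its factor $\log M$ matters only when $M\le N$, and then it is at most $\Lambda$. For the upper bounds take $h=\Lambda^{C'}\max(\Psi^{1/(2s)},M^{-1/D})$ with $C'$ large. If $h>1$, the claim is trivial. Otherwise round $1/h$ down to an integer, and choose $\tau$ so that the last condition in \eqref{eq:cond} holds. The other conditions follow from the last three terms of \eqref{eq:psi}, from $h\ge\Lambda^{C'}M^{-1/D}$ and, if $\kappa=0$, from $n\ge2\Lambda^{C_0}$. The first two terms of \eqref{eq:psi} give $\varsigma^2V\le2h^{2s}$. Now apply Theorem \ref{thm:up}.
\end{proof}

\section{Lower Bounds}

We use Assouad's method \citep{Tsy}. Let $\psi_a:\R^D\to[0,1]$ be finitely many functions supported in disjoint sets $B_a$, and let $0<\delta_a\le1$. For signs $e=(e_a)$ put $g_e=\sum_ae_a\delta_a\psi_a$ and
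\[
v(x)=\sum_a(e_a\delta_a+\varsigma\zeta_a)\,\psi_a(Z(x)).
\]
The $\zeta_a$ are independent of each other and of $u$, with density $\cos^2(\pi t/2)$ on $[-1,1]$, and are drawn anew for each pair. Then \eqref{eq:model} holds with $g^*=g_e$ and $\E[\varepsilon(x)\mid u]=0$. Let $N_a$ be the number of $i$ such that $Z_{ij}\in B_a$ for some $j$. Call $a$ {\it unresolved} if
\[
\E\min\{1,N_a\delta_a^2/\varsigma^2\}\le1/40,
\]
where the minimum is read as $\one\{N_a>0\}$ if $\varsigma=0$.

\begin{lemma}\label{lem:assouad}
Let $\|\cdot\|_\mu$ be an $L^2$ norm for functions of $z$ or of $(u,x)$. Every estimator satisfies
\[
\max_e\E\|\hat g-g_e\|_\mu^2\ge\frac14\sum_{a\ \mathrm{unresolved}}\delta_a^2\|\psi_a\|_\mu^2 .
\]
\end{lemma}

\begin{proof}
The observations are a function of the inputs, the grid and, for each $a$, of $N_a$ independent copies of $e_a\delta_a+\varsigma\zeta_a$. The square root of the density of $\zeta_a$ has a weak derivative with squared $L^2$ norm $\pi^2/4$. So the squared Hellinger distance between two laws that differ only in $e_a$ is at most $\E\min\{2,\pi^2N_a\delta_a^2/\varsigma^2\}$. For unresolved $a$ this is at most $\frac14$, and the total variation distance is at most $\frac12$. Under uniform signs, every test for $e_a$ therefore errs with probability at least $\frac14$. If the sign of $\langle\hat g,\psi_a\rangle_\mu$ is wrong, the squared error on $B_a$ is at least $\delta_a^2\|\psi_a\|_\mu^2$. Sum over $a$.
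\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Let $\psi\in C_c^\infty((0,1)^D)$ take values in $[0,1]$ and equal $1$ on a set of measure close to $1$. For $1/h\in\mathbb N$, let $\psi_Q$ be its rescaled copies on the cells $Q\subset W\times[0,1)^p$ of side $h$, and put $Q^\circ=\{\psi_Q=1\}$. Since $\nu$ has a bounded density, we can fix $\psi$ so that $\sum_Q\nu(Q^\circ)\ge c$ for all small $h$. There are at most $Ch^{-D}$ terms, each at most $Ch^D$. So there are $J\ge ch^{-D}$ cells with $\nu(Q^\circ)\ge ch^D$, and we use only these.

Let all amplitudes be $\delta=ch^s$. For integers $j\ge0$ we have $\|g_e\|_{H^j}\le C_j\delta h^{-j}$, and interpolation gives $\|g_e\|_{H^s}\le1$ for small $c$.

{\bf Samples.} By Assumption \ref{ass:dim}(b), $\sum_Q\E N_Q\le n\min\{L(h)h^{-\gamma},m\}$. So at least half of the $J$ cells have $\E N_Q\le Cn\min\{L(h)h^\kappa,mh^D\}$. If $p=d$, every cell also has $\PP(N_Q>0)\le mh^d$. Since $N_Q$ is an integer, half of the cells are unresolved as soon as
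\begin{equation}\label{eq:unres}
n\min\{L(h)h^\kappa,mh^D\}\min\{1,h^{2s}/\varsigma^2\}\le c,\qquad\text{or}\qquad p=d\ \text{ and }\ mh^d\le c .
\end{equation}
Lemma \ref{lem:assouad} then gives risk at least $ch^{2s}$. Take $1/h=\lceil\Lambda^{C'}\Psi^{-1/(2s)}\rceil$. As $\Psi\ge N^{-2s/D}$, we have $L(h)\le K((C'+2)\Lambda)^K$. For large $C'$, \eqref{eq:unres} holds whichever term of \eqref{eq:psi} is largest. Indeed, the first four terms correspond to the four choices in the two minima, and the fifth to the second alternative. This proves the bound $\gtrsim\Psi$.

{\bf Width.} Suppose that each $g_e$ is approximated on $W\times[0,1)^p$ by a network of width $M$ with squared $L^2(\nu)$ error at most $c'\delta^2$. Draw a point $z_Q$ from $\nu(\cdot\mid Q^\circ)$ in each of the $J$ cells. For small $c'$, the expected number of $Q$ at which the network's sign differs from $e_Q$ is at most $J/20$. So there are points for which at least half of all $e$ have at most $J/10$ wrong signs. A Hamming ball of radius $J/10$ has at most $2^{J/2}$ elements. Hence the networks realize at least $2^{J/2-1}$ sign patterns on these points.

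On the other hand, each neuron has at most $(J+1)^{D+1}$ activation patterns. Given these, the $J$ outputs are polynomials of degree at most $k+1$ in $M(D+2)$ parameters. By Warren's bound they have at most $(CJ)^{M(D+2)}$ sign patterns \citep[Theorem 8.3]{AB}. Clipping preserves signs. Thus $2^{J/2-1}\le(CJ)^{CM}$, which forces $J\le CM\log M$. This fails when $h$ is a small multiple of $(M\log M)^{-1/D}$. For that $h$, some $g_e$ has error at least $c'\delta^2$ against every network.
\end{proof}

\section{The Hitting Formula}

\begin{proof}[Proof of Theorem \ref{thm:hit}]
Since $\mathfrak h(z',t+|z-z'|)\ge\mathfrak h(z,t)$, the function $h_n$ is $1$-Lipschitz. Also $h_n\ge n^{-1/(2s)}$.

{\bf Lower bound.} By Vitali's lemma there are finitely many disjoint closed balls $B_a$ with centers $z_a\in W_0$ and radii $h_a/10$, where $h_a=h_n(z_a)$, whose fivefold enlargements cover $W_0$. On the enlargement of $B_a$ we have $h_n\le\frac32h_a$. So $\int_{W_0}h_n^{2s}\le C\sum_ah_a^{2s+D}$.

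Let $\psi_a$ be a rescaled smooth bump, supported in $B_a$ and equal to $1$ on the concentric ball of half the radius. Put $\delta_a=ch_a^s$. For small $c$, all $g_e$ lie in the H\"older unit ball. By the definition of $h_n$,
\[
\E N_a=n\,\mathfrak h(z_a,h_a/10)<(10/h_a)^{2s},
\]
so every $a$ is unresolved for small $c$. As $\int_{W_0}\psi_a^2\ge(h_a/20)^D$, Lemma \ref{lem:assouad} gives the claim.

{\bf Upper bound.} Let $j=\lceil s\rceil$. Polynomials of degree at most $j$ in each variable are determined by their values at the nodes $\{0,1/j,\dots,1\}^D$. By continuity there is $\eta_0\in(0,\frac14)$ with the following property. If each evaluation is replaced by an average over points within $2\eta_0$ of the node, these averages still determine the polynomial, and its maximum on the unit cube is at most $C$ times their largest modulus.

Call a dyadic subcube of $W_0$ of side $t$ {\it good} if $h_n\le\eta_0t$ on it. Let $z_a$ be the rescaled nodes of a good cube. From each function with some $Z_{ij}$ within $2\eta_0t$ of $z_a$, select the first such point. The number $N_a$ of selected points is binomial with mean $n\,\mathfrak h(z_a,2\eta_0t)\ge t^{-2s}$. Hence $\E(1+N_a)^{-1}\le t^{2s}$.

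Let $\hat P$ be the polynomial whose average over the points selected for $z_a$ equals the average of the corresponding outputs, for every $a$. Put $\hat P=0$ if some $N_a=0$. Given the inputs, the noise values selected for one node are independent and centered. Comparing $\hat P$ with the Taylor polynomial of $g^*$ at a point $z$ of the cube gives
\[
\E(\hat P(z)-g^*(z))^2\le Ct^{2s}+C\sum_a\E(1+N_a)^{-1}\le Ct^{2s}.
\]
At $z\in W_0$ use the smallest good cube that contains $z$, and let $t(z)$ be its side. If there is none, estimate by $0$ and put $t(z)=1$. The risk is at most $C\int_{W_0}t(z)^{2s}dz$.

The dyadic cube of side $t(z)/2$ that contains $z$ is not good. By the Lipschitz property, in a cube of side $t$ that is not good we have $h_n>\eta_0t/2$ on a fraction at least $(\eta_0/2)^D$ of the volume. Summing over dyadic $t$,
\[
\int_{W_0}t(z)^{2s}dz\le C\sum_tt^{2s}\operatorname{vol}\{z\in W_0:h_n(z)>\eta_0t/2\}\le C\int_{W_0}h_n(z)^{2s}dz.\qedhere
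\]
\end{proof}

\section{Gaussian Inputs}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
We verify the assumptions with $\gamma=\min_{t\ge0}\{dt+\sum_{\ell=1}^D(1-tH_\ell)_+\}$, which equals $D-\kappa$. Put $\langle\xi\rangle=(1+4\pi^2\|\xi\|^2)^{1/2}$. A linear combination $\langle a,Y\rangle$ of the features \eqref{eq:gauss} is white noise filtered by the real multiplier
\[
\mathsf m_a(\xi)=\sum_\ell a_\ell\langle\xi\rangle^{-\beta_\ell-d/2},\qquad\xi\in\mathbb Z^d .
\]
If $a\ne0$, then $\mathsf m_a(\xi)\ne0$ for large $\xi$, while the Fourier features involve only finitely many frequencies. So $Y(0)$ is nondegenerate, and stationarity gives Assumption \ref{ass:marg}.

{\bf Conditional variances.} Assume first that there are no Fourier features. Let $x\in[-\frac12,\frac12]^d$ and $r=|x|>0$, say $r=|x_1|$. We claim
\begin{equation}\label{eq:lnd}
\operatorname{Var}\big(\langle a,Y(x)\rangle\mid Y(0)\big)\ge c\sum_\ell a_\ell^2r^{2H_\ell}.
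\end{equation}
The left side equals $\min_{a'}\sum_\xi|\mathsf m_a(\xi)e^{2\pi\mathrm i\langle\xi,x\rangle}-\mathsf m_{a'}(\xi)|^2$. Taking imaginary parts bounds it below by $\sum_\xi\mathsf m_a(\xi)^2\sin^2(2\pi\langle\xi,x\rangle)$.

Let $r\le r_0$ be small and $E=[\frac1{16},\frac18]\times[-\frac1{32d},\frac1{32d}]^{d-1}$. If $r\xi\in E$, the squared sine is at least $\sin^2(\pi/16)$. Moreover,
\[
\sum_{r\xi\in E}\mathsf m_a(\xi)^2=r^d\sum_{r\xi\in E}\Big(\sum_\ell a_\ell r^{\beta_\ell}\big(r\langle\xi\rangle\big)^{-\beta_\ell-d/2}\Big)^2\ge c\sum_\ell a_\ell^2r^{2\beta_\ell}.
\]
The inequality holds because the Riemann sums converge to the Gram matrix of the linearly independent functions $\|2\pi\zeta\|^{-\beta_\ell-d/2}$ on $E$.

The frequencies $\xi_j=(j,0,\dots,0)$, $1\le j\le q$, contribute at least $cr^2\sum_j\mathsf m_a(\xi_j)^2\ge cr^2\|a\|^2$. Here we use that a nonzero combination of $q$ distinct powers has at most $q-1$ positive zeros. The two bounds prove \eqref{eq:lnd} for $r\le r_0$.

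For $r\ge r_0$ it suffices, by compactness, that the conditional variance is positive for $a\ne0$. If it vanished, then $e^{2\pi\mathrm ijx_1}=\mathsf m_{a'}(\xi_j)/\mathsf m_a(\xi_j)$ for all large $j$. The right side converges in $[-\infty,\infty]$, and the left side does not, since $x_1\notin\mathbb Z$. This proves \eqref{eq:lnd}.

{\bf Part (a).} Let $r$ be the torus distance of $x$ and $x'$. By \eqref{eq:lnd}, the conditional law of $Y(x')$ given $Y(x)$ is the convolution of $\mathcal N(0,c\operatorname{diag}(r^{2H_\ell}))$ with another law. For the positional coordinates we have $\one\{|x-x'|\le h\}\le\min(1,h/r)^d$. We may therefore take
\[
\varphi_h(x,x')=\min\Big\{1,\ C\prod_{\ell=1}^D\min(1,h/r^{H_\ell})\Big\}.
\]
This choice remains valid with Fourier features. Then $p=d$, so only $r\le h$ matters, and there the factors with $H_\ell=1$ equal $1$. The other factors need only the frequencies with $r\xi\in E$, which the Fourier features do not affect for small $r$. For $r_0\le r\le h$ the bound is trivial if $C$ is large.

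A dyadic shell $h^t/2<r\le h^t$ contributes at most $Ch^{dt+\sum_\ell(1-tH_\ell)_+}\le Ch^\gamma$ to $\int\varphi_h\,dx'$. There are at most $C\log(e/h)$ shells with $r\ge h^{D/d}$. The remaining set has volume at most $Ch^D\le Ch^\gamma$.

{\bf Part (b).} The Fourier series gives $\E(Y_\ell(x)-Y_\ell(0))^2\le Cr^{2H_\ell}\log(e/r)$. By Dudley's inequality and Gaussian concentration, the oscillation of $Z_\ell$ on a cube of side $r$ has $L^D$ norm at most $Cr^{H_\ell}\log(e/r)$. By H\"older's inequality, the image of that cube meets on average at most
\[
C\log^D(e/r)\prod_\ell\max(1,r^{H_\ell}/h)
\]
grid cubes. Cover $\cX$ by $Ch^{-dt}$ cubes of side $r=h^t$, where $t$ attains the minimum defining $\gamma$. The total is at most $C\log^D(e/h)h^{-\gamma}$.

Finally, the function maximized in the formula for $\kappa$ is concave, vanishes at $t=0$, and has slope $\sum_\ell H_\ell-d$ there. So $\kappa=0$ exactly when this slope is not positive.
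\end{proof}

\end{document}
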